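# Hierarchical $\mathcal F$-Clustering on Demand: Tight Competitive Bounds for Trees, Bounded Diameter Graphs and Other Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hierarchical $\mathcal F$-Clustering, introduced by Szyfelbein and Dereniowski, a graph is cut recursively until every cluster belongs to a class $\mathcal F$, and the cuts are charged according to Dasgupta's objective. We ask how well such a hierarchy can be built *on demand*. Vertices are queried one at a time, and after each query the leaf containing the queried vertex must belong to $\mathcal F$. Cuts are permanent.

We show that the competitive ratio of this problem against an adaptive online adversary is $\Theta(\log n)$ for every non-trivial class closed under subgraphs. Our algorithm is randomized, and it runs in polynomial time for trees and for clusters of bounded diameter. Its guarantee matches the offline ratio of Szyfelbein and Dereniowski for bounded diameter and improves their $O(\log n\log\log n)$ ratio for trees. It also handles cannot-link pairs arriving online. Finally, if vertices are queried independently, then one sample of the query set suffices for a constant ratio, for every class and every arrival order, given unbounded computation.

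**Keywords:** Hierarchical $\mathcal F$-Clustering, Online Algorithms, Region Growing, Linear Programming, Parking Permit Problem.

## 1 Introduction

Let $G=(V,E,c,w)$ be a connected graph with edge similarities $c$ and vertex weights $w$. A *clustering tree* starts as a single cluster $G$ and grows by *cuts*. A cut chooses a leaf $H$, deletes a non-empty set $S\subseteq E(H)$, and makes the components of $H-S$ the children of $H$. Its price is $c(S)\cdot w(H)$, and $\operatorname{cost}(T)$ is the total price of the cuts in $T$. Requiring singleton leaves gives Dasgupta's problem [6]. Requiring leaves in a class $\mathcal F$ gives Hierarchical $\mathcal F$-Clustering (HC-$\mathcal F$) [16]. The main examples are the class $\mathcal T$ of trees and the class $\mathcal D_d$ of clusters of diameter at most $d$ in a given metric.

We study the case in which only some leaves matter, and we do not know beforehand which ones. In **On-Demand HC-$\mathcal F$**, the graph is known and vertices are queried one by one. After a query $v$, the algorithm must extend its tree so that the leaf containing $v$ is in $\mathcal F$. Our question is whether this can be done nearly as cheaply as building a tree tailored to the queried set.

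Unfolding a precomputed hierarchy does not work. Take a star with unit costs and weights, and require singletons. Any one pendant vertex can be isolated at price $n$. In a full hierarchy, however, some pendant vertex lies in every internal cluster, and unfolding the hierarchy down to it costs $\Omega(n^2)$.

### 1.1 Motivations and applications

Szyfelbein and Dereniowski [16, Section 1.1] suggest storing a partial hierarchy and refining its leaves when they are needed. They give no guarantee for the resulting tree, and our model supplies a benchmark for it.

Their example of a product catalogue leads to a second kind of request. A user may notice two products in one bottom category and ask for them to be separated. Here even the stopping rule is revealed over time. Such complaints depend on the categories currently displayed, so we let requests depend on the algorithm's earlier decisions.

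### 1.2 Our results and techniques

We prove three results.

1. **Upper bound (Theorem 5.1).** For every class $\mathcal F$ closed under subgraphs, On-Demand HC-$\mathcal F$ has a randomized $O(\log n)$-competitive algorithm. It runs in polynomial time for $\mathcal T$, $\mathcal D_d$, bipartite graphs and cannot-link pairs.
2. **Lower bound (Theorem 7.1).** If $\mathcal F$ omits some connected graph, every algorithm has ratio $\Omega(\log n)$ against an adaptive online adversary. For deterministic algorithms, this holds against the offline optimum.
3. **Independent queries (Theorem 8.1).** Suppose each vertex is queried independently with an unknown probability, and one sample of the query set is available. Then ratio $32$ is achievable for every class and every arrival order. This algorithm is not polynomial.

Querying all vertices gives the offline problem. As a by-product, the first result removes the $\log\log n$ factor from the bound for trees in [16], as well as the assumption of polynomially bounded weights.

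The upper bound uses a potential function on the edges that the adversary has deleted. We make progress on such an edge whenever the cluster containing it shrinks, even if we never delete it. If these edges were known, even fractionally, region growing would find a cut whose price is $O(\log n)$ times its progress. Linear programming duality then reverses the quantifiers: a single random cut makes enough expected progress against *every* way of serving the current query.

The third result rests on a stability lemma (Lemma 8.3). A minimum cut can be replaced by a random cut of at most twice its cost. Any further vertex can then be cut off at an expected extra cost of at most twice its marginal contribution to the optimum.

### 1.3 Related work

**Hierarchical clustering.** Charikar and Chatziafratis [5] gave an $O(\sqrt{\log n})$-approximation for Dasgupta's objective. We use their decomposition of a tree into levels by cluster size. The closest work is [16], which gives offline ratios $O(\log n\log\log n)$ for $\mathcal T$ and $O(\log n)$ for $\mathcal D_d$. Our inequalities (1) and (2) are modelled on its combination of covering and spreading constraints. Clustering from user feedback [2] and deferred data structuring [11] are similar in spirit but have different objectives. We know of no earlier competitive analysis of HC-$\mathcal F$.

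**Online covering.** Alon et al. [1] gave an $O(\log^3 n\log\log n)$-competitive algorithm for flat multicut, where the price of an edge is fixed. Our lower bound adapts Meyerson's parking permit instance [12], for which Naor, Umboh and Williamson [13] proved a deterministic $\Omega(\log n)$ bound.

**Randomization and sampling.** Making random progress against an unknown optimum goes back to Pitt's vertex cover algorithm [14]. Räcke [15] used duality to turn a guarantee for every length function into a distribution. Carr and Vempala [4] showed how to compute such distributions with the ellipsoid method. The outline of Section 8 follows boosted sampling [10] and its online use in [7].

## 2 Preliminaries

The graph $G$ is simple, with $n$ vertices and $m\ge1$ edges. Costs and weights are positive integers written in binary. Put $L=\lceil\log_2(m+1)\rceil=O(\log n)$. For a subgraph $H$, we write $w(H)$ for the weight of its vertices and $\delta_H(U)$ for its edges with exactly one end in $U$. For a vector $q$ indexed by edges, $q(H)=\sum_{e\in E(H)}q_e$.

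Throughout, $\mathcal F$ is a class of connected graphs that contains all singletons and is closed under connected subgraphs. Membership may depend on the names of the vertices, as it does for $\mathcal D_d$. Statements about running time assume that membership can be tested in polynomial time.

As in [16, Figure 1], a cut need not disconnect its cluster. Let $\ell_T(e)$ be the weight of the cluster in which $T$ deletes $e$, and let $\ell_T(e)=0$ if $e$ is not deleted. Then
$$\operatorname{cost}(T)=\sum_{e\in E}c(e)\,\ell_T(e).$$

### 2.1 Problem definitions

A *request* consists of a vertex $v$ and a family of connected subgraphs containing $v$, called *acceptable*. We require that:

- every member of $\mathcal F$ containing $v$ is acceptable;
- every connected subgraph of an acceptable graph is acceptable, provided it contains $v$.

A tree *serves* the request if its leaf containing $v$ is acceptable. Further cuts preserve this property.

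A *query* is a request whose acceptable graphs are exactly the members of $\mathcal F$ containing $v$. A *cannot-link pair* $(v,u)$ accepts the graphs that avoid $u$; for these requests we take $\mathcal F$ to be the singletons. We write $\operatorname{OPT}(X)$ for the least cost of a tree serving all requests in $X$.

We use the *adaptive online adversary* of [3]. It sees the algorithm's past moves and chooses the next request. It serves that request by extending its own tree $T^*$, and then the algorithm extends its tree $T$. The algorithm is *$\rho$-competitive* if
$$\mathbb E\operatorname{cost}(T)\le\rho\cdot\mathbb E\operatorname{cost}(T^*)$$
for every such adversary. An adversary with a fixed request sequence $X$ can build an optimal tree immediately. Hence this guarantee implies $\mathbb E\operatorname{cost}(T)\le\rho\cdot\operatorname{OPT}(X)$.

## 3 Narrow requests and splitters

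Either of the following two conditions is enough for our framework.

**Width.** A request at $v$ has *width at most $k$* if acceptability can be tested in polynomial time and the following holds. Given an unacceptable connected graph $H\ni v$ and any spanning tree $Y$ of $H$, one can find in polynomial time an unacceptable connected subgraph $J\subseteq H$ containing $v$ that is a union of at most $k$ pieces. Each piece is a single edge or a path of $Y$ starting at $v$. We call $J$ a *witness* for $Y$.

**Splitters.** A set $B\subseteq E(H)$ *splits* $H$ if every component of $H-B$ is in $\mathcal F$ or has weight at most $w(H)/2$. For an integer $\lambda\ge1$, a *$\lambda$-splitter* takes a connected graph $H\notin\mathcal F$ and returns a set $S_0\subseteq E(H)$ such that:

- every component of $H-S_0$ is in $\mathcal F$ or has weight at most $2w(H)/3$;
- $c(S_0)\le\lambda\, c(B)$ for every $B$ that splits $H$.

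Exhaustive search is a $1$-splitter for every class.

## 4 General algorithmic framework

Fix a request at $v$ and an unacceptable connected subgraph $H\ni v$. In particular, $H\notin\mathcal F$. This section constructs the random cut that we apply to $H$.

### 4.1 Level decomposition

For a clustering tree $T^*$ and any connected subgraph $H$ of $G$, put
$$B(H,T^*)=\{e\in E(H):2\ell_{T^*}(e)>w(H)\}.$$

**Lemma 4.1.** *Every component $K$ of $H-B(H,T^*)$ with $w(K)>w(H)/2$ is a subgraph of a leaf of $T^*$.*

*Proof.* Take the lowest cluster of $T^*$ that has $K$ as a subgraph, and suppose it is not a leaf. Since $K$ is connected and lies in no child, the cut of this cluster contains an edge $e$ of $K$. Then $\ell_{T^*}(e)\ge w(K)>w(H)/2$. So $e\in B(H,T^*)$, a contradiction. ∎

Call $B\subseteq E(H)$ *admissible* if the component of $v$ in $H-B$ is acceptable or has weight at most $w(H)/2$. By Lemma 4.1, $B(H,T^*)$ is admissible whenever $T^*$ serves the request.

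### 4.2 Linear constraints for admissible sets

For a spanning tree $Y$ of $H$, let $Y_u$ be its path from $v$ to $u$. Define the linear function
$$\operatorname{spr}_Y(q)=\frac{2}{w(H)}\sum_{u\in V(H)}w(u)\,q(Y_u).$$

For a request of width at most $k$, we use the inequalities
$$q(J)+\operatorname{spr}_Y(q)\ge1\tag{1}$$
for all spanning trees $Y$ and their witnesses $J$. In this case we set $R=2(k+2)L$.

For a query with a $\lambda$-splitter, we compute the splitter's output $S_0$ on $H$, which is non-empty. We then use
$$\frac{\lambda}{c(S_0)}\langle c,q\rangle+\operatorname{spr}_Y(q)\ge1\tag{2}$$
for all spanning trees $Y$, and set $R=\max\{6\lambda,8L\}$. Inner products are taken over $E(H)$.

In either case, we call these the *request inequalities*.

**Lemma 4.2.** *The indicator vector of an admissible set $B$ satisfies all request inequalities.*

*Proof.* Let $K$ be the component of $v$ in $H-B$. For every $u\notin V(K)$, the path $Y_u$ meets $B$. So if $w(K)\le w(H)/2$, then $\operatorname{spr}_Y(\mathbf 1_B)\ge1$.

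Otherwise $K$ is acceptable and $w(K)>w(H)/2$. An unacceptable witness $J$ cannot be a subgraph of $K$, so it meets $B$. This gives (1). For a query, $K\in\mathcal F$ and all other components have weight below $w(H)/2$. Thus $B$ splits $H$, which gives (2). ∎

### 4.3 Constructing a random cut

For a connected subgraph $K$, let $s(K)=0$ if $K\in\mathcal F$, and $s(K)=w(K)$ otherwise. This quantity does not increase when we pass to a connected subgraph.

For a non-empty set $S\subseteq E(H)$, define its *progress* $g_S(e)\in[0,1]$ on an edge $e$ as follows. If $e\in S$, then $g_S(e)=1$. If $e$ lies in the component $K$ of $H-S$, then $g_S(e)=1-s(K)/w(H)$. Put
$$a_S(e)=c(e)\Bigl(g_S(e)+\frac1m\Bigr).$$

The next lemma is proved by region growing in Appendix A.

**Lemma 4.3.** *Let $q\ge0$ be edge lengths on $H$ under which two given vertices are at distance at least $\Delta>0$. In polynomial time one can find a non-empty $S\subseteq E(H)$ with*
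$$c(S)\le\frac{2\ln(m+1)}{\Delta}\,\langle a_S,q\rangle.$$

**Lemma 4.4.** *Given $q\ge0$, one can find in polynomial time either a request inequality violated by $q$, or a non-empty $S$ with $c(S)<R\langle a_S,q\rangle$.*

*Proof.* Let $Y$ be a shortest-path tree from $v$ under $q$, and test a request inequality for $Y$. If it is violated, return it. Assume that it holds. Below we use $\ln(m+1)<L$.

Consider (1). Let $M$ be the maximum of all edge lengths and all distances from $v$. Then $q(J)\le kM$ and $\operatorname{spr}_Y(q)\le2M$, so $M\ge1/(k+2)$. If $M$ is the length of an edge $e$, take $S=\{e\}$, for which $\langle a_S,q\rangle\ge c(S)/(k+2)$. Otherwise apply Lemma 4.3 with $\Delta=1/(k+2)$.

Now consider (2). If $\operatorname{spr}_Y(q)\ge1/2$, some vertex is at distance at least $1/4$ from $v$, and we apply Lemma 4.3 with $\Delta=1/4$. Otherwise $\langle c,q\rangle>c(S_0)/(2\lambda)$. Since $g_{S_0}\ge1/3$ on every edge, we get $\langle a_{S_0},q\rangle>c(S_0)/(6\lambda)$, and we take $S=S_0$. ∎

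**Lemma 4.5.** *In polynomial time one can compute a distribution on non-empty sets $S\subseteq E(H)$ such that every admissible $B$ satisfies*
$$\mathbb E\,c(S)\le R\cdot\mathbb E\sum_{e\in B}c(e)g_S(e)+\frac Rm\,c(B).$$

*Proof.* Consider the system in $q\ge0$ formed by all request inequalities and by
$$R\langle a_S,q\rangle\le c(S)\qquad\text{for all non-empty }S\subseteq E(H).$$
By Lemma 4.4, this system is infeasible and has a polynomial-time separation oracle. Each inequality has polynomial encoding length. The ellipsoid method [9] therefore finds polynomially many inequalities that are already infeasible for $q\ge0$. Write them as $\langle p_i,q\rangle\ge1$ and $R\langle a_{S_j},q\rangle\le c(S_j)$.

By Farkas' lemma, there are $x_i,y_j\ge0$ with
$$R\sum_j y_ja_{S_j}\ge\sum_i x_ip_i\quad\text{coordinatewise},\qquad\sum_i x_i>\sum_j y_jc(S_j).$$
They can be found by solving an explicit linear program. Some $x_i$ is positive, and each $p_i$ is non-negative and non-zero. Hence $y\ne0$, and we may scale so that $\sum_j y_j=1$.

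Choose $S_j$ with probability $y_j$. For every admissible $B$, Lemma 4.2 gives
$$R\cdot\mathbb E\langle a_S,\mathbf 1_B\rangle\ge\sum_i x_i\langle p_i,\mathbf 1_B\rangle\ge\sum_i x_i>\mathbb E\,c(S).$$
Substituting the definition of $a_S$ proves the claim. ∎

## 5 The Algorithm

The algorithm stores only its current tree.

> **Algorithm 1: serving a request at $v$.**
> While the leaf $H$ containing $v$ is unacceptable:
> 1. Compute the distribution of Lemma 4.5 for $H$.
> 2. Draw $S$ from it and cut $H$ by $S$.

**Theorem 5.1.** *Algorithm 1 is $4R$-competitive. In particular, it is*

*(a) $O(k\log n)$-competitive for requests of width at most $k$;*

*(b) $O(\lambda+\log n)$-competitive for queries, given a $\lambda$-splitter.*

*It runs in polynomial time, apart from the calls to the splitter.*

*Proof.* Every iteration deletes an edge, so there are at most $m$ iterations over the whole request sequence. This gives termination and the running time.

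Let $s_e=s(K)$ if the edge $e$ lies in a current leaf $K$ of the algorithm, and let $s_e=0$ if the algorithm has deleted $e$. With $T^*$ denoting the adversary's current tree, define
$$\Phi=\sum_{e\in E}c(e)\min\{s_e,\;2\ell_{T^*}(e)\}.$$
Initially $\Phi=0$, and $\Phi$ is never negative. A cut by the adversary raises $\Phi$ by at most twice its price. A cut by the algorithm raises no term. Let $D_i$ be the decrease of $\Phi$ in iteration $i$, and let $C^*$ be the adversary's final cost. Then
$$\sum_i D_i\le2C^*.\tag{3}$$

Condition on everything that happens before the random draw in iteration $i$. Let $H$ be the leaf being cut, and put $B=B(H,T^*)$. The adversary has already served the request, so $B$ is admissible.

For $e\in B$ we have $s_e=w(H)<2\ell_{T^*}(e)$. Its term in $\Phi$ therefore drops by exactly $c(e)w(H)g_S(e)$. Thus
$$D_i\ge w(H)\sum_{e\in B}c(e)g_S(e).$$
The definition of $B$ also gives $w(H)c(B)\le2\operatorname{cost}(T^*)\le2C^*$.

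Let $P_i=w(H)c(S)$ be the price of iteration $i$. Set $P_i=D_i=0$ if that iteration never occurs. Multiplying Lemma 4.5 by $w(H)$ and removing the conditioning yields
$$\mathbb E P_i\le R\cdot\mathbb E D_i+\frac{2R}{m}\,\mathbb E C^*.$$
Summing over $i\le m$ and applying (3), we obtain $\mathbb E\operatorname{cost}(T)\le4R\cdot\mathbb E C^*$. ∎

## 6 Applying the framework

**Corollary 6.1.** *For every class $\mathcal F$, On-Demand HC-$\mathcal F$ has a $32L$-competitive algorithm.*

*Proof.* Use exhaustive search as a $1$-splitter. Then $R=8L$. ∎

**Corollary 6.2.** *There are polynomial-time $O(\log n)$-competitive algorithms for queries to $\mathcal T$, to $\mathcal D_d$ and to the class of bipartite graphs, and for cannot-link pairs.*

*Proof.* Let $H$ be unacceptable and let $Y$ be a spanning tree of $H$. We give a witness in each case.

- For a cannot-link pair $(v,u)$, take $Y_u$.
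- For $\mathcal D_d$, take $Y_x\cup Y_y$, where $x,y\in V(H)$ are more than $d$ apart in the given metric.
- For $\mathcal T$, take $Y_x\cup Y_y\cup\{xy\}$, where $xy$ is any edge of $H$ outside $Y$.
- For bipartite graphs, use the same witness with an edge $xy$ whose ends have the same colour in the $2$-colouring of $Y$.

All widths are at most $3$, so Theorem 5.1(a) applies. ∎

The weaker terminal conditions of [16] are also covered. The request that no vertex in the leaf be farther than $d$ from $v$ has width $1$. The request that no cycle pass through $v$ has width $3$, since a vertex on a cycle lies on a fundamental cycle of every spanning tree.

More generally, for each $\alpha(n)$-well-behaved class in the sense of [16], the rounding in [16, Sections 4 and 5] supplies a polynomial-time $O(\alpha(n)+\log n)$-splitter. One solves their LP on $H$ for the single level $w(H)/2$ and performs one round of their recursion. By Theorem 5.1(b), their general guarantee $O(\alpha(n)+\log n)$ can thus be attained on demand.

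## 7 Lower Bound

**Theorem 7.1.** *Let $\mathcal F$ be a fixed class that is closed under isomorphism and omits some connected graph, or let $\mathcal F=\mathcal D_d$ for a fixed $d$. Every randomized algorithm for On-Demand HC-$\mathcal F$ has competitive ratio $\Omega(\log n)$ against an adaptive online adversary. For deterministic algorithms, the bound holds against $\operatorname{OPT}$. Polynomially bounded costs and weights suffice.*

*Proof.* Fix a connected graph $J\notin\mathcal F$. For $\mathcal D_d$, take a path with $\lfloor d\rfloor+1$ edges and use the hop metric of the graph constructed below.

**The graph.** Take a complete $4$-ary tree of height $h$. Its bottom vertices have level $0$ and are called *terminals*. Give its top vertex a new parent $z$. The edge from a level-$j$ vertex to its parent has level $j$ and cost $2^j$.

Attach a copy $J_v$ of $J$ to each terminal $v$, by identifying $v$ with one vertex of the copy. The edges of $J_v$ have level $0$ and cost $1$. Set $w(z)=W=n\cdot c(E)$, and give all other vertices weight $1$. Since $n=\Theta(4^h)$, we have $h=\Theta(\log n)$.

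Let $P_v$ be the union of $J_v$ and the path from $v$ to $z$. An edge *covers* $v$ if it belongs to $P_v$.

**The queries.** The adversary keeps a set of marked edges, initially empty. It repeatedly queries the leftmost terminal not covered by a marked edge, until all terminals are covered.

Once the algorithm has served $v$, it has deleted an edge of $J_v$. The adversary then marks the edge of $P_v$ that the algorithm deleted earliest, breaking ties arbitrarily. Just before that deletion, $P_v$ was intact, so the cluster being cut contained $z$. Marked edges are distinct. If $A$ is their total cost, then
$$\operatorname{cost}(T)\ge WA.\tag{4}$$

Call a vertex of the $4$-ary tree *active* if its subtree contains a queried terminal. Let $n_j$ be the number of active vertices of level $j$. Let $N_j$ be the number of marked edges of level at least $j$. Then $n_0=N_0$, and we claim that
$$n_j\le\frac{n_{j-1}}4+N_j\qquad(1\le j\le h).\tag{5}$$

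Let $x$ be active and of level $j$. A mark produced by a query outside its subtree covers either all or none of its terminals. So none of them is covered when the first query below $x$ is issued, and the queries then stay below $x$ until all are covered. A mark of level less than $j$ covers terminals below only one child of $x$. Therefore either all four children of $x$ are active, or a query below $x$ produces a mark of level at least $j$. This proves (5).

Put $Q=\sum_j2^jn_j$. Since $\sum_j2^jN_j\le2A$, inequality (5) gives $Q\le Q/2+2A$. Hence $Q\le4A$.

**The adversary's tree.** At the start, the adversary chooses $j\in\{0,\dots,h\}$ uniformly at random. The queries do not depend on this choice. When it queries a terminal $v$ that is still connected to $z$ in its own tree, it deletes the level-$j$ edge on the path from $v$ to $z$. It then deletes every edge of the detached piece.

Cuts of the first kind cost at most $2W\cdot2^jn_j$ in total. Cuts of the second kind cost at most $n\cdot c(E)=W$ in total. As $n_j\ge1$, the adversary pays at most $3W\cdot2^jn_j$. Averaging over $j$ and using (4),
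$$\mathbb E\operatorname{cost}(T^*)\le\frac{3W\,\mathbb E Q}{h+1}\le\frac{12}{h+1}\,\mathbb E\operatorname{cost}(T).$$

For a deterministic algorithm, the query sequence is fixed, and its optimum is at most this average. ∎

Together with Corollary 6.1, this shows that the competitive ratio is $\Theta(\log n)$.

## 8 Independent Queries

Suppose now that the queried set $X$ contains each vertex $v$ independently with probability $p_v$. The probabilities are unknown, but the algorithm receives an independent copy $X'$ of $X$ in advance. The arrival order of $X$ is arbitrary and may depend on the algorithm's moves.

**Theorem 8.1.** *For every class $\mathcal F$, there is an online algorithm with $\mathbb E\operatorname{cost}(T)\le32\cdot\mathbb E\operatorname{OPT}(X)$.*

We make no claim about running time. The case in which all $p_v=1$ is the offline problem, which for $\mathcal T$ and $\mathcal D_d$ is hard to approximate within any constant under the Small Set Expansion Hypothesis [16].

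### 8.1 A reference tree

Build a *reference tree* from $G$ by cutting each cluster $H\notin\mathcal F$ with a cheapest set $C_H$ that splits it. This tree is used only for planning, and its cuts are not paid for.

For an internal cluster $H$ and $U\subseteq V(H)$, let $\Gamma_H(U)$ consist of $\delta_H(U)$ and all edges of $C_H$ with both ends in $U$. Define
$$f_H(U)=c(\Gamma_H(U)),\qquad\bar f_H(Z)=\min\{f_H(U):Z\cap V(H)\subseteq U\subseteq V(H)\}.$$
The function $f_H$ is a cut function on the edges outside $C_H$ plus a coverage function on $C_H$, so it is submodular. Taking unions and intersections of minimizers shows that $\bar f_H$ is submodular too. It is also monotone, with $\bar f_H(\emptyset)=0$.

**Lemma 8.2.** *For every $Z\subseteq V$, the sum over internal reference clusters satisfies*
$$\sum_H w(H)\bar f_H(Z)\le8\operatorname{OPT}(Z).$$

*Proof.* Let $T^*$ be optimal for $Z$, and put $B_H=B(H,T^*)$. We first show that $\bar f_H(Z)\le2c(B_H)$.

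If $B_H$ splits $H$, then $\bar f_H(Z)\le f_H(V(H))=c(C_H)\le c(B_H)$.

Otherwise $H-B_H$ has a component $K\notin\mathcal F$ with $w(K)>w(H)/2$. By Lemma 4.1, $K$ lies in a leaf of $T^*$. That leaf is not in $\mathcal F$, so it avoids $Z$. Thus $U=V(H)\setminus V(K)$ contains $Z\cap V(H)$, and $\delta_H(U)\subseteq B_H$.

Let $C'$ be the set of edges of $C_H$ with an end in $U$. The set $(C_H\setminus C')\cup\delta_H(U)$ splits $H$. Indeed, each resulting component either lies in $U$, which has weight below $w(H)/2$, or is a subgraph of a component of $H-C_H$. Minimality of $C_H$ gives $c(C')\le c(\delta_H(U))$, and so $f_H(U)\le2c(B_H)$.

Finally, the internal reference clusters containing an edge $e$ form a chain, in which the weight at least halves at every step. Those with $e\in B_H$ have weight below $2\ell_{T^*}(e)$, so their weights sum to at most $4\ell_{T^*}(e)$. Hence $\sum_H w(H)c(B_H)\le4\operatorname{cost}(T^*)$. ∎

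### 8.2 Stable cuts

Let $\operatorname{out}_H(W,U)$ be the total cost of the edges of $\Gamma_H(U)$ that have no end in $W$.

**Lemma 8.3.** *Let $Z\subseteq V(H)$ and $b=\bar f_H(Z)$. There is a random set $W\supseteq Z$, always satisfying $f_H(W)\le2b$, such that*
$$\mathbb E\operatorname{out}_H(W,U)\le2\bigl(f_H(U)-b\bigr)\qquad\text{whenever }Z\subseteq U\subseteq V(H).$$

*Proof.* Drop the subscript $H$. Fix a distribution on sets $U\supseteq Z$, and put $\eta=\mathbb E f(U)-b$. By the minimax theorem, it suffices to find one set $W\supseteq Z$ with $f(W)\le2b$ and $\mathbb E_U\operatorname{out}(W,U)\le2\eta$.

Let $\pi(x)=\Pr[x\in U]$. For $\theta\in[0,1)$, let $W_\theta=\{x:\pi(x)>\theta\}$. Each $W_\theta$ contains $Z$, so $f(W_\theta)\ge b$.

Consider an edge $e=xy$ with $\pi(x)\le\pi(y)$. It belongs to $\Gamma(W_\theta)$ exactly when $\theta$ lies in
$$I_e=\begin{cases}[0,\pi(y))&\text{if }e\in C_H,\\ [\pi(x),\pi(y))&\text{otherwise.}\end{cases}$$
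In both cases, $\Pr[e\in\Gamma(U)]\ge|I_e|$. Put $\xi=\sum_e c(e)\bigl(\Pr[e\in\Gamma(U)]-|I_e|\bigr)$, a sum of non-negative terms. Then
$$\eta=\xi+\int_0^1\bigl(f(W_\theta)-b\bigr)\,d\theta.$$

Suppose some $\theta$ has $f(W_\theta)\le2b$. Let $\tau$ be the least such value, which exists because $W_\theta$ is constant on finitely many intervals closed on the left. Take $W=W_\tau$. An edge with no end in $W$ has $I_e\subseteq[0,\tau)$. For $\theta<\tau$ we have $f(W_\theta)>2b$, and so $f(W_\theta)\le2(f(W_\theta)-b)$. Therefore
$$\mathbb E_U\operatorname{out}(W,U)\le\xi+\int_0^\tau f(W_\theta)\,d\theta\le2\eta.$$

If there is no such $\theta$, the same estimate over $[0,1)$ gives $\mathbb E f(U)\le2\eta$. Then any $W\supseteq Z$ with $f(W)=b$ works. ∎

### 8.3 Proof of Theorem 8.1

For each internal reference cluster $H$, draw $W_H$ from Lemma 8.3 with $Z=X'\cap V(H)$. For each $v\in V(H)$, let $U_{H,v}$ be a set attaining $\bar f_H(X'\cup\{v\})$.

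> **Algorithm 2: serving a query $v$.**
> For each internal reference cluster $H$ containing $v$, from the root down:
> 1. Delete the edges of $\Gamma_H(W_H)$ that lie in the current leaf of $v$, if any.
> 2. If $v\notin W_H$, do the same with $\Gamma_H(U_{H,v})$.

We claim that when $H$ is reached, the leaf of $v$ is a subgraph of $H$. This holds at the root. Processing $H$ removes $\Gamma_H(U)$ from that leaf for some $U\ni v$. The new leaf of $v$ lies within $U$ and contains no edge of $C_H$, so it is a subgraph of a child of $H$. This proves the claim by induction. In the end, the leaf of $v$ is a subgraph of a reference leaf, and hence belongs to $\mathcal F$.

An edge $e$ deleted while processing $H$ costs at most $c(e)w(H)$, and no edge is deleted twice. In step 2, the current leaf of $v$ avoids $W_H$. So, whatever the arrival order,
$$\operatorname{cost}(T)\le\sum_H w(H)\Bigl(f_H(W_H)+\sum_{v\in X\cap V(H)}\operatorname{out}_H(W_H,U_{H,v})\Bigr).$$

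Fix $H$, and let $M_v=\bar f_H(X'\cup\{v\})-\bar f_H(X'\setminus\{v\})$. The set $X$ is independent of $X'$ and $W_H$. By Lemma 8.3 and monotonicity, the expectation of the bracket is at most
$$2\,\mathbb E\bar f_H(X')+2\sum_v p_v\,\mathbb E M_v.$$

The variable $M_v$ is independent of the event $v\in X'$. Together with submodularity, this gives
$$\sum_v p_v\,\mathbb E M_v=\mathbb E\sum_{v\in X'}\bigl(\bar f_H(X')-\bar f_H(X'\setminus\{v\})\bigr)\le\mathbb E\bar f_H(X').$$

By Lemma 8.2, we conclude that
$$\mathbb E\operatorname{cost}(T)\le4\,\mathbb E\sum_H w(H)\bar f_H(X')\le32\,\mathbb E\operatorname{OPT}(X')=32\,\mathbb E\operatorname{OPT}(X).\qquad∎$$

## 9 Conclusions

Building an $\mathcal F$-clustering on demand loses a factor of $\Theta(\log n)$ when queries may react to the tree, for every non-trivial class closed under subgraphs. For trees and bounded diameter clusters, this ratio is attained in polynomial time. For independent queries, one sample reduces the loss due to uncertainty to a constant.

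Two cases remain open. For deterministic algorithms, the general derandomization of [3] squares our ratio, leaving a gap between $\Omega(\log n)$ and $O(\log^2 n)$. For randomized algorithms facing a sequence fixed in advance, our upper bound applies but Theorem 7.1 does not. The parking permit problem has ratio $\Theta(\log\log n)$ in that model [12, 13], and we do not know whether On-Demand HC-$\mathcal F$ does too.

## Appendix A: Region growing from two centres

We prove Lemma 4.3. The volume argument is that of Garg, Vazirani and Yannakakis [8]. We use two centres so that the cut makes progress however the vertex weight is divided between its sides.

### A.1 Assigning volumes to balls

All distances are shortest-path distances in $H$ under $q$. Let $\operatorname{dist}(z,e)$ be the distance from $z$ to the nearer end of $e$. Define
$$\operatorname{vol}_z(r)=\sum_{e\in E(H)}c(e)\min\bigl\{q_e,\ \max\{0,\,r-\operatorname{dist}(z,e)\}\bigr\}.$$
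Name the two given vertices $z$ and $z'$ so that $\operatorname{vol}_z(\Delta/2)\le\operatorname{vol}_{z'}(\Delta/2)$. Let $\sigma=\langle c,q\rangle/m$, which is positive.

For $0\le r<\Delta/2$, put $A_r=\{x:\operatorname{dist}(z,x)\le r\}$. This ball contains $z$ and avoids $z'$, so $\delta_H(A_r)$ is non-empty.

### A.2 Choosing the radius

The function $\operatorname{vol}_z$ is continuous, non-decreasing and piecewise linear, with values in $[0,m\sigma]$. Every edge $e\in\delta_H(A_r)$ satisfies $0\le r-\operatorname{dist}(z,e)<q_e$. So the right derivative of $\operatorname{vol}_z$ at $r$ is at least $c(\delta_H(A_r))$. It follows that
$$\int_0^{\Delta/2}\frac{c(\delta_H(A_r))}{\sigma+\operatorname{vol}_z(r)}\,dr\le\ln(m+1).$$
Hence, for some $r<\Delta/2$, the set $S=\delta_H(A_r)$ satisfies
$$c(S)\le\frac{2\ln(m+1)}{\Delta}\bigl(\sigma+\operatorname{vol}_z(r)\bigr).\tag{6}$$

### A.3 Bounding the progress

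Let $\mu=w(A_r)/w(H)$. The progress $g_S$ is at least $1-\mu$ on edges inside $A_r$, at least $\mu$ on edges outside $A_r$, and equal to $1$ on $S$. Thus
$$g_S(e)\ge(1-\mu)\,\mathbf 1[e\text{ has an end in }A_r]+\mu\,\mathbf 1[e\text{ has an end outside }A_r].$$

Every edge contributing to $\operatorname{vol}_z(r)$ has an end in $A_r$. Every edge contributing to $\operatorname{vol}_{z'}(\Delta/2)$ has an end at distance less than $\Delta/2$ from $z'$, and that end is outside $A_r$. Consequently,
$$\sum_e c(e)q_e\,g_S(e)\ge(1-\mu)\operatorname{vol}_z(r)+\mu\operatorname{vol}_{z'}(\Delta/2)\ge\operatorname{vol}_z(r).$$

Therefore $\langle a_S,q\rangle\ge\sigma+\operatorname{vol}_z(r)$, and (6) gives the required inequality. To find such a cut, examine the at most $2n$ balls around $z$ and $z'$ that differ from $V(H)$, and return the boundary $S$ maximizing $\langle a_S,q\rangle/c(S)$. ∎
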